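# Dual-Guided Learning Without Margins: Sharp Regret Bounds for Arbitrary Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictions are often handed to a combinatorial optimizer. The Dual-Guided Loss (DGL) of Rodriguez-Diaz, Bansak and Paulson trains them for this use with few solver calls. Its known regret bound assumes an integral polytope, multipliers that are optimal for the current prediction, and a uniform margin. We show that the margin assumption holds only when the coupling constraints do not affect the decision, and that the bound is false without it. We then prove a theorem that needs none of the three assumptions. It controls regret by the excess DGL plus a resource residual, which a suitable choice of multipliers makes arbitrarily small. For optimal duals, the transfer is linear with constant equal to the group size. For arbitrary multipliers, including stale ones, it is linear with an explicit constant, and it is Hölder with exponent $1/\kappa$ uniformly in the number of groups. Here $\kappa$ is a circuit parameter of the constraints. Non-integral problems such as knapsack pay an additive term independent of the number of items. Lower bounds show that the group-size constant and the exponent are optimal.

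## 1 Introduction

In predict-then-optimize, a model estimates an objective and a solver turns the estimate into a decision (Elmachtoub and Grigas, 2022). Decision-focused learning trains the model on the quality of that decision, usually at the cost of a solve per gradient step. Rodriguez-Diaz, Bansak and Paulson (2025), henceforth RBP, avoid most of these solves for problems that select one choice from each of $n$ groups. Their loss prices the coupling constraints with Lagrange multipliers, takes a softmax in each group, and scores the resulting soft decision.

RBP's Theorem 1 bounds regret by $n$ times the excess DGL plus $O(e^{-\gamma/\tau})$, where $\tau$ is the temperature and $\gamma$ is a margin. The margin makes the soft decision nearly equal to the solver's decision. The theorem does not address near-ties, fractional relaxations, label noise, or the stale multipliers that give the method its speed.

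Our starting point is that the two decisions need not be close. It is enough that the soft decision uses the right amount of each resource and puts some mass on the solver's choices. An entropy inequality shows that the first property forces the second. This leads to the following contributions.

- **A bound assuming only bounded rewards.** Theorem 1 holds for every predictor, temperature and multiplier vector, with or without label noise. It implies RBP's theorem (Corollary 1).
- **Consistency without a margin.** With optimal duals, minimizing DGL can produce the worst feasible decision (Proposition 1). With multipliers that balance resource use, the same loss is consistent on every integral polytope (Corollary 2). Under a density condition it also competes with the best predictor in a misspecified class (Theorem 2).
- **Matching lower bounds.** Theorem 3 shows that the constant for optimal duals and the Hölder exponent cannot be improved. The general linear constant is tight up to $O(1)^\kappa$, and the additive term for knapsack is tight up to a constant factor.

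## 2 Related Work

**Dual Variables in Decision-Focused Learning.** RBP is the closest work, and we know of no later regret analysis of their loss. Eilles-Chan Way et al. (2026) train with frozen multipliers from a Lagrangian decomposition. Zhao et al. (2026) add feasibility penalties to a surrogate for Markov decision processes. Our residual is close to the quantity that RBP monitor in their automatic refresh rule.

**Surrogate Regret Bounds.** Square-root transfer bounds are known for least squares (Ho-Nguyen and Kılınç-Karzan, 2022), for SPO+ under distributional conditions (Liu and Grigas, 2021), and for a solver-free loss (Wan and Liu, 2026). Cao et al. (2025) obtain linear bounds with a tailored decoder. Those losses are convex, whereas DGL is not. Hu et al. (2022) use margin conditions on the true mean, and Huang and Gupta (2024) give best-in-class guarantees with the solver in the loop. For a single unconstrained group, our group-size constant corresponds to the bound of Mao et al. (2023) for the mean absolute error loss.

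**Entropic Penalties and Proximity.** A balanced soft decision solves an entropy-regularized linear program, as in Sinkhorn scaling (Cuturi, 2013). Cominetti and San Martín (1994) and Weed (2018) bound its distance to the optimum through a suboptimality gap. Our Lemma 3 needs no gap. We use standard circuit and proximity techniques (Cook et al., 1986; Eisenbrand and Weismantel, 2020; Ekbatani et al., 2021). Theorem 2 uses the isolation argument (Mulmuley et al., 1987; Beier and Vöcking, 2006). Aubin-Frankowski et al. (2024) control the bias of perturbed policies through a related anti-concentration condition.

## 3 Problem Description

### 3.1 Learning Task

An instance consists of features $w$ and rewards $y\in\mathbb R^N$, drawn from an arbitrary distribution, possibly an empirical one. The model computes $\hat y(\theta)$ from $w$. The deployed decision is $\hat x=x^{\rm IP}(\hat y(\theta))$, where $x^{\rm IP}(c)$ solves Problem (1) below with any fixed tie-breaking rule. Define
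$$\mathrm{Regret}(\theta)=\mathbb E\big[y^\top x^{\rm IP}(y)-y^\top\hat x\big],\qquad R(\theta)=\mathbb E\big[\mu^\top x^{\rm IP}(\mu)-\mu^\top\hat x\big].$$
Our results hold for either of two choices of $\mu$.

- **Hindsight benchmark.** Here $\mu=y$, so $R=\mathrm{Regret}$. The multipliers may depend on both $w$ and $y$.
- **Bayes benchmark.** Here $\mu=\mathbb E[y\mid w]$, so $R$ is the regret in excess of the best rule based on $w$. The multipliers may depend on $w$ only.

### 3.2 Downstream Problems Considered

Let $\mathcal G$ partition $\{1,\dots,N\}$ into $n$ groups, each of size between $2$ and $d$. We study feasible problems
$$\max_{x\in\{0,1\}^N}c^\top x\quad\text{s.t.}\quad Ax\le b,\qquad \sum_{i\in g}x_i=1\quad(g\in\mathcal G). \tag{1}$$
The matrix $A$ has $M$ rows, some of which may be equalities. Let $P$ be the polytope of the LP relaxation and let $V(c)=\max_{x\in P}c^\top x$. Let $\Delta$ be the largest value of $|A_{ji}-A_{ji'}|$ with $i,i'$ in a common group.

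We write $\|v\|=\frac12\|v\|_1$. For two integral decisions, $\|x-x'\|$ counts the groups in which they differ.

A *circuit* of a linear subspace is a nonzero vector in it with inclusion-minimal support. With $G$ the incidence matrix of the groups, put
$$W=\{v:Gv=0,\ Av=0\},\qquad W'=\{(v,Av):Gv=0\}.$$
Two constants describe the constraints.

- $\kappa$ is the least number $\ge2$ such that $\|v\|\le\kappa|v_i|$ for every circuit $v$ of $W$ and every $i$ in its support.
- $H$ is the least number $\ge0$ such that $\|v\|\le H\|Av\|_1$ for every circuit $(v,Av)$ of $W'$ with $Av\ne0$.

Appendix A verifies the following bounds, none of which depends on $n$.

| Problem | $\kappa\le$ | $H\le$ |
|---|---|---|
| Assignment to $M\ge2$ locations | $M$ | $(M-1)/2$ |
| $\binom AG$ totally unimodular, $M\geq1$ | $M+1$ | $M$ |
| Knapsack with weights in $[a_{\min},a_{\max}]$, $a_{\min}>0$ | $1+a_{\max}/a_{\min}$ | $1/a_{\min}$ |

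## 4 Method

### 4.1 Dual-Guided Loss

For $\lambda\in\mathbb R^M$, define the scores $h(c,\lambda)=c-A^\top\lambda$. With $h=h(\hat y(\theta),\lambda)$, RBP's soft decision and expected loss are
$$\tilde z_i=\frac{e^{h_i/\tau}}{\sum_{j\in g}e^{h_j/\tau}}\quad(i\in g),\qquad \mathcal L_\tau(\theta,\lambda)=-\frac1n\,\mathbb E[y^\top\tilde z].$$
When a rule assigns multipliers to each $\theta$, we write $\mathcal L_\tau(\theta)$ for the resulting loss and $\mathcal L_\tau^*=\inf_\theta\mathcal L_\tau(\theta)$. The *margin* of a group is the gap between its two largest scores. We refer to four assumptions.

- **A0 (realizability).** Some $\theta_0$ satisfies $\hat y(\theta_0)=\mu$.
- **A1 (integrality).** The vertices of $P$ are integral.
- **A2 (uniform margin).** For $c=y$ and $c=\hat y(\theta)$, every dual-optimal $\lambda$ gives every group a margin of at least $\gamma>0$.
- **A3 (bounded rewards).** $\|y\|_\infty\le C$ almost surely.

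With multipliers that are dual-optimal for $\hat y(\theta)$, RBP's Theorem 1 states that A1–A3 imply
$$\mathrm{Regret}(\theta)\le n\,[\mathcal L_\tau(\theta)-\mathcal L_\tau^*]+O(e^{-\gamma/\tau}). \tag{2}$$
Their proof compares with the prediction $y$ itself, so it also uses A0 with $\mu=y$. Assumption A2 turns out to be both restrictive and essential to (2).

**Proposition 1.**

(i) *If every dual-optimal vector for $c$ gives all groups a positive margin, then $x^{\rm IP}(c)$ remains optimal when the constraints $Ax\le b$ are deleted.*

(ii) *There are a noiseless problem and a one-parameter linear model satisfying A0, A1 and A3 with the following property. For every rule selecting optimal duals and every sequence $\tau_k\downarrow0$, there are $\theta_k$ with $\mathcal L_{\tau_k}(\theta_k)-\mathcal L^*_{\tau_k}\to0$ that all yield the worst feasible decision.*

In part (ii), the soft decision earns reward by overspending a resource. The next subsection charges for this.

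### 4.2 Regret Guarantees

Among the LP optima for $\hat y(\theta)$, let $x^\circ$ be one nearest to $\hat x$. Since $\|x-\hat x\|=n-\hat x^\top x$ on $P$, we may take $x^\circ$ to be a vertex. Let $F$ be its set of fractional groups. Under A1, we have $x^\circ=\hat x$ and $F=\emptyset$.

Put $\mathcal L^0=-\mathbb E[V(\mu)]/n$. Define the *residual*, the *penalized excess loss* and the *rounding term* by
$$\rho=\|A\tilde z-Ax^\circ\|_1,\qquad \mathcal E=n\,[\mathcal L_\tau(\theta,\lambda)-\mathcal L^0]+2CH\,\mathbb E\rho,\qquad D=\mathbb E\big[\|\hat x-x^\circ\|+\kappa|F|\big].$$
Let $\mathrm{frac}(p)=\sum_g(1-\max_{i\in g}p_i)$. Finally, fix any one dual-optimal vector for $\mu$, and let $m_g$ be the margins that it gives $\mu$. These may be zero.

**Theorem 1.** *Assume only A3. For every $\theta$, every $\tau>0$ and all multipliers $\lambda$, we have $\mathcal E\ge0$ and the following bounds.*

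(a) *Unit coefficient:*
$$R(\theta)\le\mathcal E+2C\kappa\,\mathbb E\,\mathrm{frac}(\tilde z)+2CD.$$

(b) *Optimal duals: if $\lambda$ is dual-optimal for $\hat y(\theta)$, then*
$$R(\theta)\le d\,\mathcal E+2CD.$$

(c) *Arbitrary multipliers: with $K=d\big(1+\frac{2N}{\kappa-1}\big)^{\kappa-1}$,*
$$R(\theta)\le\min\Big\{K\mathcal E,\ \ 17\,d\,Cn\Big(\frac{\mathcal E}{Cn}\Big)^{1/\kappa}\Big\}+2CD.$$

(d) *Margins of the true rewards only: for every $t>0$,*
$$R(\theta)\le\Big(1+\frac{2C\kappa}{t}\Big)\mathcal E+2C\kappa\,\mathbb E\,\#\{g:m_g<t\}+2CD.$$

*Moreover, $D=0$ under A1, and $D\le M\big(\kappa+(2M\Delta+1)^M\big)$ whenever $A$ has integer entries.*

The proof is in Appendix B. Parts (b) and (c) contain no margin and no temperature remainder.

As an example, take assignment to three locations, as in RBP's matching experiments. Part (b) gives $R\le3\mathcal E$ with fresh duals. Part (c) gives $R/(Cn)\le51(\mathcal E/(Cn))^{1/3}$ under any refresh schedule and for any number of individuals. For knapsack with integer weights, $D\le3\Delta+2$ for any number of items.

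Under RBP's hypotheses the extra terms in part (a) are exponentially small.

**Corollary 1.** *Let $\mu=y$ and use dual-optimal multipliers. Under A0, A2 and A3, inequality (2) holds with a constant depending on $C$, $N$ and $A$. The margin in A2 is needed only for the selected duals.*

### 4.3 Learning with Balanced Multipliers

Call $\lambda$ *$\varepsilon$-balanced* if $\rho\le\varepsilon$. Such multipliers exist for every prediction and every $\varepsilon>0$ (Section 5), though they may have negative entries. Theorem 1 supports two ways of training. One keeps DGL unchanged and balances the multipliers. The other allows any multipliers and minimizes
$$\mathcal J_\tau(\theta,\lambda)=\mathcal L_\tau(\theta,\lambda)+\tfrac{2CH}{n}\,\mathbb E\rho .$$
Let $\mathcal J^*_\tau$ be the infimum of $\mathcal J_\tau$ over $\theta$ and all instance-dependent multipliers allowed in Section 3.1.

**Corollary 2.** *Assume A0 and A3. For all multipliers,*
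$$\mathcal E\le n\,[\mathcal J_\tau(\theta,\lambda)-\mathcal J_\tau^*]+n\tau\log d.$$
*For any rule that is $\varepsilon$-balanced at every $\theta$,*
$$\mathcal E\le n\,[\mathcal L_\tau(\theta)-\mathcal L_\tau^*]+n\tau\log d+4CH\varepsilon.$$
*If the model class contains $s\mu$ for all $s>0$, the term $n\tau\log d$ can be deleted from both bounds.*

Under A1, Theorem 1(c) now gives $R(\theta_k)\to0$ whenever the excess loss, $\tau_k$ and $\varepsilon_k$ tend to zero. This is RBP's consistency conclusion without A2, and it extends to noisy labels. If the class is closed under scaling, the temperature may stay fixed.

To remove A0 as well, we use a condition that allows arbitrarily small margins.

- **A2′ (bounded density).** For every $\theta$, every group $g$ and all distinct $i,j\in g$, the difference $\hat y_i(\theta)-\hat y_j(\theta)$ has density at most $\beta$, conditionally on the predictions outside $g$.

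**Theorem 2.** *Assume A1, A2′ and A3, and use any $\varepsilon$-balanced rule. For every model class and every $\theta$ in it,*
$$\mathrm{Regret}(\theta)-\inf_{\theta'}\mathrm{Regret}(\theta')\le n\,[\mathcal L_\tau(\theta)-\mathcal L^*_\tau]+4C\big(H\varepsilon+\beta\kappa nd^2(1+\log d)^2\,\tau\big).$$

## 5 Time Complexity Analysis

Balancing adds an $M$-dimensional smooth convex problem to each refresh. For a prediction $c$, let
$$\Psi(\lambda)=\lambda^\top Ax^\circ+\tau\sum_{g}\log\sum_{i\in g}e^{h_i(c,\lambda)/\tau}.$$
Its gradient is $A(x^\circ-\tilde z)$, so $\rho=\|\nabla\Psi\|_1$.

**Proposition 2.** *Started at an optimal dual for $c$, gradient descent on $\Psi$ finds $\varepsilon$-balanced multipliers within $n^2M^2\Delta^2\log d/(2\varepsilon^2)$ steps, each costing $O(MN)$.*

For a fixed per-group tolerance $\varepsilon/n$, the number of steps depends on neither $n$ nor $\tau$.

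If all rows are equalities, then $\rho=\|A\tilde z-b\|_1$. In that case $\mathcal J_\tau$ can be evaluated between refreshes without a solver. Assignment with spare integer capacity reduces to this case by adding dummy individuals with zero rewards and predictions. This preserves A1 and the bounds on $\kappa$ and $H$. For inequality rows kept as such, evaluating $\rho$ requires the resource use $Ax^\circ$.

## 6 Worst-Case Instances

**Theorem 3.** *The following hold already for deterministic rewards.*

(i) *The constant $d$ in Theorem 1(b) cannot be lowered.*

(ii) *For all integers $M,m\ge2$ and every $\tau>0$, there is an assignment instance with $d=2$, $\kappa=M$, $n=1+(M-1)m$ and $\rho=D=0$ in which*
$$R=C,\qquad \mathcal E\le 2C(m-1)^{1-M}.$$
*Hence the exponent $1/\kappa$ in Theorem 1(c) is optimal, and $K$ is optimal within a factor $4\cdot13^{\kappa-1}$. On this polytope, no rule computing multipliers from predictions satisfies $R\le K'n[\mathcal L_\tau-\mathcal L^0]$ for all predictions and rewards with $0<K'<\frac12(m-1)^{M-1}$.*

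(iii) *For every integer $\Delta\ge2$, there is a knapsack instance with weights in $\{1,\Delta\}$ and $R=C(\Delta-1)$ in which $\mathcal E$ can be made arbitrarily small. The true rewards have zero integrality gap.*

Thus the exponential dependence of $K$ on $\kappa$ is unavoidable for DGL. It is caused by the softmax. The classical central-path inequality (see Vavasis and Ye, 1996) removes it if one is willing to change the link.

**Proposition 3.** *Replace the softmax by $\tilde z_i=\tau/(\omega_g-h_i)$, where $\omega_g>\max_{i\in g}h_i$ normalizes group $g$. Under A3, for all $\theta$, $\tau$ and $\lambda$,*
$$R(\theta)\le N\mathcal E+2CD.$$
*If $\hat y(\theta)=\mu$, then $\mathcal E\le N\tau+4CH\,\mathbb E\rho$.*

## 7 Discussion

DGL tracks regret once the resource use of its soft decision is controlled. Margins improve the constants but are not needed for consistency. Staleness of the multipliers is likewise accounted for by the residual, which supports refreshing them when that residual grows.

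These results transfer a small loss to a small regret. They do not show that gradient descent minimizes the nonconvex loss, and we report no experiments. The constant $K$ is large when $\kappa$ is large, so parts (a), (b) and (d) of Theorem 1 are more useful there. We do not claim that the remainder in Theorem 2, or the bound on $D$ for $M>1$, is sharp.

# Supplementary Materials

## A Constants for "Pick-One" Problems

**Assignment.** Take the bipartite graph of individuals and locations, and join an extra node to every location. Then $W'$ is the circulation space of this graph, so its circuits are multiples of simple cycles. For a unit cycle, $\|v\|$ is the number of individuals on it. A cycle avoiding the extra node has at most $M$ individuals. A cycle through it has at most $M-1$, and $\|Av\|_1=2$.

**Totally unimodular systems.** Circuits of $W$ and $W'$ can be scaled to have entries in $\{0,\pm1\}$. Suppose $v$ has $s$ nonzero entries. Then $\|v\|=s/2$, and $v$ meets at most $s/2$ groups. The support of a circuit has size one more than the rank of its columns. For $W$ this gives $s\le s/2+M+1$. For $W'$ with $Av\ne0$ it gives $s+1\le s/2+M+1$.

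**Knapsack.** Each item is a group with choices "take" and "leave". Up to scale, a circuit of $W$ takes $1/a_i$ more of one item and $1/a_j$ less of another. A circuit of $W'$ with $Av\ne0$ changes a single item.

## B Proof of Theorem 1

We use two published facts.

- **Conformal decomposition** (Rockafellar, 1969). Every vector $u$ in a subspace is a finite sum of circuits of that subspace, each of whose nonzero entries has the same strict sign as the corresponding entry of $u$.
- **Steinitz lemma** (Grinberg and Sevast'yanov, 1980). For any norm on $\mathbb R^M$, vectors of norm at most $\Delta$ that sum to zero can be ordered so that every partial sum has norm at most $M\Delta$.

Fix an instance and write
$$c=\hat y(\theta),\qquad q=\kappa-1,\qquad r(x)=V(\mu)-\mu^\top x,\qquad \mathrm{Ent}(z)=\sum_iz_i\log(1/z_i).$$
The affine function $r$ is nonnegative on $P$ and satisfies $|r(x)-r(x')|\le2C\|x-x'\|$. For $g\notin F$, let $j(g)$ be the choice made by $x^\circ$. In an expression $v^\top\log z$, the sum runs over the support of $v$.

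The first lemma repairs the soft decision while keeping the inequalities we need.

**Lemma 1.** *There are a point $z\in P$ and a finite family $\mathcal V$ of circuits of $W$, all agreeing in sign with $\tilde z-x^\circ$, such that:*

1. *$z=x^\circ+\sum_{v\in\mathcal V}v$ lies coordinatewise between $x^\circ$ and $\tilde z$, and $\|z-\tilde z\|\le H\rho$.*
2. *Adding any subfamily of $\mathcal V$ to $x^\circ$ gives a point of $P$ between $x^\circ$ and $z$.*
3. *Every $v\in\mathcal V$ satisfies $v^\top\log z\le v^\top\log\tilde z=c^\top v/\tau\le0$.*
4. *$c^\top(x^\circ-z)\le\tau\,\mathrm{Ent}(z)\le n\tau\log d$.*

*Proof.* Decompose $(\tilde z-x^\circ,\,A\tilde z-Ax^\circ)$ conformally in $W'$. Let $\mathcal V$ collect the terms with $Av=0$, which are circuits of $W$, and let this family define $z$. The other terms satisfy $\|v\|\le H\|Av\|_1$. By conformality, their values $\|Av\|_1$ add up to $\rho$, so $\|z-\tilde z\|\le H\rho$.

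Conformality also gives the coordinatewise statements, and hence nonnegativity. Vectors of $W$ change neither $Ax$ nor the group sums. This proves items 1 and 2.

Since $x^\circ+v\in P$ and $x^\circ$ is optimal, $c^\top v\le0$. The vector $\tau\log\tilde z$ equals $c-A^\top\lambda$ up to a constant in each group, so $\tau v^\top\log\tilde z=c^\top v$. If $v_i>0$ then $0<z_i\le\tilde z_i$, and if $v_i<0$ then $z_i\ge\tilde z_i>0$. This proves item 3.

Summing item 3 over $\mathcal V$ gives $c^\top(x^\circ-z)\le\tau(z-x^\circ)^\top\log(1/z)\le\tau\,\mathrm{Ent}(z)$. Each group has entropy at most $\log d$. ∎

For a set $S$ of groups, let $f^S$ be the sum of the circuits in $\mathcal V$ that meet a group of $S$. It equals $z-x^\circ$ on those groups. A circuit meeting $g$ satisfies $\|v\|\le\kappa\|v_g\|$, where $v_g$ is its restriction to $g$. Norms add under conformal sums, so
$$\|f^S\|\le\kappa\sum_{g\in S}\|(z-x^\circ)_g\|\le\kappa|S|. \tag{3}$$
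The inequality $\|v\|\le\kappa\|v_g\|$ also shows that a circuit meets at most $\kappa$ groups.

**Lemma 2.** *If $x\in P$, $Ax=Az$ and $x\le Lz$ coordinatewise for some $L>1$, then $r(x)\le L\,r(z)$.*

*Proof.* The point $(Lz-x)/(L-1)$ is nonnegative and has the same group sums and resource use as $z$. It therefore lies in $P$, where $r\ge0$. ∎

The next lemma is the main step. It says that $z$ can nearly abandon only a few of the solver's choices.

**Lemma 3.** *For an integer $k\ge1$, let $K_k=d\,(1+2N/(qk))^q$. Fewer than $k$ groups $g\notin F$ satisfy $z_{j(g)}\le1/K_k$.*

*Proof.* Write $Y=(1+2N/(qk))^q>1$ and $a=1/(dY)\le\frac12$. Suppose $B$ is a set of exactly $k$ such groups. Put $f=f^B$ and
$$T=\sum_{g\in B}(1-z_{j(g)})\ge k(1-a)\ge k/2.$$
Inside $B$, the positive entries of $f$ have total $T$ and occupy at most $k(d-1)$ coordinates. By (3), the positive entries outside $B$ have total $t\le qT$.

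Lemma 1 gives $f^\top\log z\le0$, and $z_i\ge f_i$ wherever $f_i>0$. Hence
$$T\log\frac1a\le\sum_{f_i<0}|f_i|\log\frac1{z_i}\le\sum_{f_i>0}f_i\log\frac1{z_i}\le\sum_{f_i>0}f_i\log\frac1{f_i}.$$
By Jensen's inequality, at most $m$ positive entries with total $s$ contribute at most $s\log(m/s)$ to the last sum. The entries inside $B$ thus contribute at most $T\log\frac{d-1}{1-a}$. The function $t\mapsto t\log(1+N/t)$ is increasing, so the entries outside $B$ contribute at most
$$t\log\Big(1+\frac Nt\Big)\le qT\log\Big(1+\frac N{qT}\Big)\le T\log Y.$$
Therefore $(1-a)/a\le(d-1)Y$. This reads $dY-1\le(d-1)Y$, contradicting $Y>1$. ∎

**Lemma 4.** *For both $p=z$ and $p=\tilde z$, we have $\|z-x^\circ\|\le\kappa\,(\mathrm{frac}(p)+|F|)$.*

*Proof.* By (3), the circuits meeting $F$ contribute at most $\kappa|F|$. For any other $v\in\mathcal V$, Lemma 1 gives
$$\sum_{g\notin F}\ \sum_{i\in g:\,v_i>0}v_i\log\frac{p_i}{p_{j(g)}}=v^\top\log p\le0 .$$
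So $v$ has a positive entry in the set
$$Q=\{i:\ i\in g\setminus\{j(g)\}\text{ for some }g\notin F,\ \ p_i\le p_{j(g)}\}.$$
Consequently $\|v\|\le\kappa\sum_{i\in Q}v_i$. Together these circuits contribute at most $\kappa\sum_{i\in Q}z_i\le\kappa\sum_{i\in Q}p_i$. In every group, $Q$ omits some maximizer of $p$, so $\sum_{i\in Q}p_i\le\mathrm{frac}(p)$. ∎

The last lemma adapts the argument of Eisenbrand and Weismantel (2020) to groups.

**Lemma 5.** *We have $|F|\le M$. If $A$ has integer entries, then $\|\hat x-x^\circ\|\le M(2M\Delta+1)^M$.*

*Proof.* Each fractional group allows mass to move both ways between two of its choices. With $M+1$ such groups, a nonzero combination of these moves preserves $Ax$. This is impossible at a vertex.

If $\Delta=0$, then A1 holds, so let $\Delta\ge1$. Put $u=x^\circ-\hat x$, and let $I$ be the set of groups outside $F$ on which $u\ne0$. Extend each $u_g$ by zeros. Let $\sigma$ be $-Au$ rounded toward zero. Form a list of integer vectors consisting of:

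- the vectors $Au_g$ for $g\in I$;
- $\|\sigma\|_1$ signed unit vectors summing to $\sigma$;
- $M$ *filler* vectors summing to $a_0=-\sigma-\sum_{g\in I}Au_g$.

The integer vector $a_0$ equals $\sum_{g\in F}Au_g+(-Au-\sigma)$. Thus $\|a_0\|_\infty<M\Delta+1$, and the fillers can be chosen in $[-\Delta,\Delta]^M$. The list has length $\ell\ge|I|+M\ge\|u\|$ and sums to zero. Order it by the Steinitz lemma for the maximum norm.

Suppose $\ell>M(2M\Delta+1)^M$. Then $M+1$ partial sums coincide, and they cut the cyclic list into $M+1$ nonempty arcs of sum zero. One arc contains no filler. Its set of groups $I'\subseteq I$ is nonempty, because the unit vectors in any one coordinate share a sign.

Let $u'=\sum_{g\in I'}u_g$. Then $-Au'$ is a sum of some of the unit vectors, so $Au'$ lies coordinatewise between $0$ and $Au$. Hence $\hat x+u'$ is feasible for (1), and $x^\circ-u'\in P$. Optimality of $\hat x$ gives $c^\top u'\le0$. So $x^\circ-u'$ is LP-optimal and nearer to $\hat x$ than $x^\circ$ is, a contradiction. ∎

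**Proof of Theorem 1.** Under either benchmark, $\mathbb E[y^\top\tilde z]=\mathbb E[\mu^\top\tilde z]$, so $\mathbb E\,r(\tilde z)=n[\mathcal L_\tau(\theta,\lambda)-\mathcal L^0]$. Lemma 1 and the inequality $\mu^\top x^{\rm IP}(\mu)\le V(\mu)$ give
$$0\le\mathbb E\,r(z)\le\mathcal E,\qquad R(\theta)\le\mathbb E\,r(x^\circ)+2C\,\mathbb E\|\hat x-x^\circ\|. \tag{4}$$
It remains to compare $r(x^\circ)$ with $r(z)$ and substitute into (4).

**Part (a).** Use $r(x^\circ)\le r(z)+2C\|z-x^\circ\|$ and Lemma 4 with $p=\tilde z$.

**Part (b).** By complementary slackness, each $i$ with $x_i^\circ>0$ has the largest score in its group, so $\tilde z_i\ge1/d$. Then $z_i\ge\min\{x^\circ_i,\tilde z_i\}\ge x_i^\circ/d$. Lemma 2 gives $r(x^\circ)\le d\,r(z)$.

**Part (c).** Fix $k\ge1$ and let $B=\{g\notin F:z_{j(g)}\le1/K_k\}$. By Lemma 3, $|B|\le k-1$. Put $x=x^\circ+f^{B\cup F}\in P$.

On the groups of $B\cup F$ we have $x=z$. In any other group, $x_{j(g)}\le1<K_kz_{j(g)}$, and $x_i\le z_i$ for $i\ne j(g)$. Thus $x\le K_kz$. Lemma 2 and (3) yield
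$$r(x^\circ)\le K_k\,r(z)+2C\kappa\,(k-1+|F|).$$
Taking $k=1$ proves the linear bound.

For $s>0$, take $k=\lceil2N/(qs)\rceil$ and write $\eta=(\mathcal E/(Cn))^{1/\kappa}$. Since $\kappa\le2q$ and $N\le dn$,
$$R(\theta)-2CD\le d(1+s)^q\mathcal E+\frac{8CN}s\le dCn\Big[(1+s)^q\eta^\kappa+\frac8s\Big].$$
If $0<\eta\le\frac12$, choose $1+s=1/\eta$. The bracket is then at most $\eta+16\eta$. If $\eta>\frac12$, use $R\le2Cn$. If $\eta=0$, use the linear bound.

**Part (d).** Let $\nu$ be the chosen dual for $\mu$, and put $h'=h(\mu,\nu)$. Strong duality gives
$$r(z)=\nu^\top(b-Az)+\sum_g\sum_{i\in g}\Big(\max_{j\in g}h'_j-h'_i\Big)z_i\ge\sum_gm_g\Big(1-\max_{i\in g}z_i\Big).$$
Hence $\mathrm{frac}(z)\le r(z)/t+\#\{g:m_g<t\}$. Now argue as in part (a), with $p=z$.

Under A1, $x^\circ=\hat x$ gives $D=0$. The general bound on $D$ follows from Lemma 5. ∎

## C Proofs of the Corollaries and Theorem 2

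**Proof of Corollary 1.** Suppose the selected dual gives margins of at least $\gamma$. By complementary slackness, the only LP optimum is the groupwise maximizer of the scores, so $D=0$. Every other choice has softmax mass at most $e^{-\gamma/\tau}$. Therefore
$$\mathrm{frac}(\tilde z)=\|\tilde z-x^\circ\|\le Ne^{-\gamma/\tau},\qquad\rho\le M\Delta Ne^{-\gamma/\tau}.$$
The same estimate at $\theta_0$ gives $n[\mathcal L^*_\tau-\mathcal L^0]\le2CNe^{-\gamma/\tau}$. Substitute these bounds into Theorem 1(a). ∎

**Proof of Corollary 2.** Consider the prediction $s\mu$ with $s>0$ and $\varepsilon$-balanced multipliers. Then $x^\circ$ is LP-optimal for $\mu$, and Lemma 1 gives
$$r(\tilde z)\le r(z)+2CH\varepsilon\le\frac{n\tau\log d}{s}+2CH\varepsilon.$$
The expectation of the left side is at least $n[\mathcal L^*_\tau-\mathcal L^0]$. Taking $s=1$ and adding the residual term at $\theta$ proves the second bound.

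The same choice gives $n[\mathcal J^*_\tau-\mathcal L^0]\le n\tau\log d+4CH\varepsilon$. By Proposition 2, $\varepsilon>0$ is arbitrary. Since $\mathcal E=n[\mathcal J_\tau-\mathcal L^0]$, the first bound follows. Letting $s\to\infty$ proves the last claim. ∎

**Proof of Theorem 2.** Fix $\theta$. Under A1, $x^\circ=\hat x$. Let $\Gamma_g\in[0,\infty]$ be the drop in the optimal value of (1) when the choice $j(g)$ is forbidden. Put $\delta_g=1-z_{j(g)}$. Groups with $\Gamma_g=\infty$ have $\delta_g=0$ and are omitted below.

**Step 1. Bound the distance through the gaps.** Every $x\in P$ is a mixture of integral decisions, so $c^\top(\hat x-x)\ge\Gamma_g(1-x_{j(g)})$ for each $g$. Apply this to $\hat x+v$ for $v\in\mathcal V$, and average over the at most $\kappa$ groups that $v$ meets. This gives $-c^\top v\ge\kappa^{-1}\sum_g\Gamma_g|v_{j(g)}|$.

Summing over $\mathcal V$ and using item 4 of Lemma 1, we get $\sum_g\Gamma_g\delta_g\le\kappa\tau\,\mathrm{Ent}(z)$. Hence
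$$\|z-\hat x\|=\sum_g\delta_g\le\sum_g\Big[\mathrm{Ent}(z_g)+\Big(1-\frac{\Gamma_g}{\kappa\tau}\Big)\delta_g\Big]\le\sum_g\varphi\Big(\frac{\Gamma_g}{\kappa\tau}\Big),$$
where $\varphi(s)=\log(1+(d-1)e^{1-s})$. The last step uses $\mathrm{Ent}(p)+a^\top p\le\log\sum_ie^{a_i}$ for probability vectors $p$.

**Step 2. Small gaps are rare.** Condition on the predictions outside $g$. For each feasible choice $i\in g$, let $o_i$ be the best value obtainable from the other groups when $i$ is selected. These numbers are now fixed, and $\Gamma_g$ is the gap between the two largest values of $c_i+o_i$. A union bound over pairs and A2′ give $\Pr(\Gamma_g\le t)\le d^2\beta t$. Since $\varphi$ decreases to zero,
$$\mathbb E\,\varphi\Big(\frac{\Gamma_g}{\kappa\tau}\Big)\le d^2\beta\kappa\tau\int_0^\infty\varphi(s)\,ds.$$
The identity $\log(1+e^u)=\max\{u,0\}+\log(1+e^{-|u|})$ bounds the integral by
$$\tfrac12(1+\log(d-1))^2+\tfrac{\pi^2}6\le(1+\log d)^2.$$

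**Step 3. Combine.** Let $\xi=2C(H\varepsilon+\beta\kappa nd^2(1+\log d)^2\tau)$. Steps 1 and 2 and Lemma 1 give $\mathbb E|y^\top(\tilde z-\hat x)|\le\xi$. So $\mathrm{Regret}(\theta)$ is within $\xi$ of $\mathbb E V(y)+n\mathcal L_\tau(\theta)$ for every $\theta$. Apply this to $\theta$ and to each competitor $\theta'$. ∎

## D Proofs of the Propositions

**Proof of Proposition 1.** (i) Let $\lambda$ be dual-optimal, and let $x$ be the unique groupwise maximizer of $h(c,\lambda)$. Complementary slackness shows that $x$ is the unique LP optimum and that $\lambda^\top(b-Ax)=0$. In particular, $x=x^{\rm IP}(c)$.

Let $t_0$ be the least $t\in[0,1]$ for which $x$ maximizes $h(c,t\lambda)$ in every group. The pair $(x,t_0\lambda)$ satisfies the optimality conditions, so its margins are positive. If $t_0>0$, continuity would allow a smaller $t$. Hence $t_0=0$, and $x$ maximizes $c$ in every group.

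(ii) Select at most one of four items with values $(4,3,2,2)$, where leaving an item has value zero. Let $\hat y(\theta)=\theta y$ for $\theta\in\mathbb R$, and let $\sigma$ denote the logistic function.

For $\theta>0$, every optimal dual satisfies $\lambda\ge3\theta$, so
$$y^\top\tilde z\le4\sigma(\theta/\tau)+\tfrac32+4\sigma(-\theta/\tau)=\tfrac{11}2.$$
For $\theta\le0$, the only optimal dual is $\lambda=0$. Each item then has mass at most $\frac12$, so $y^\top\tilde z\le\frac{11}2$, with equality at $\theta=0$. Thus $n\mathcal L_\tau^*=-\frac{11}2$.

At $\theta_k=-\tau_k^2$, all four masses tend to $\frac12$, so the excess loss tends to zero. The solver selects nothing, and the regret is $4$. ∎

**Proof of Proposition 2.** If $\Delta=0$, then $\rho=0$ for all $\lambda$. Otherwise, note that in each group
$$\max_i h_i\le\tau\log\sum_ie^{h_i/\tau}\le\max_ih_i+\tau\log d.$$
The left inequality gives $\Psi\ge c^\top x^\circ$ everywhere. The right inequality and complementary slackness give $\Psi\le c^\top x^\circ+n\tau\log d$ at an optimal dual.

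The Hessian of $\Psi$ is $\tau^{-1}\sum_g\mathrm{Cov}_{i\sim\tilde z_g}(A_{\cdot i})$. Its trace is at most $\Lambda=nM\Delta^2/(4\tau)$. While $\rho>\varepsilon$, we have $\|\nabla\Psi\|_2^2>\varepsilon^2/M$, so a step of size $1/\Lambda$ lowers $\Psi$ by more than $\varepsilon^2/(2M\Lambda)$. There can be at most $2M\Lambda n\tau\log d/\varepsilon^2$ such steps. ∎

**Proof of Proposition 3.** Items 1 and 2 of Lemma 1, Lemma 2 and (4) do not use the form of the link. Put $f=z-x^\circ\in W$. Since $h_i=\omega_g-\tau/\tilde z_i$ and $z$ lies between $x^\circ$ and $\tilde z$,
$$0\le-\frac{c^\top f}\tau=\sum_{f_i\ne0}\frac{f_i}{\tilde z_i}\le\sum_{f_i\ne0}\frac{f_i}{z_i}=\sum_{f_i\ne0}\Big(1-\frac{x_i^\circ}{z_i}\Big).$$
Hence $x^\circ\le Nz$, and Lemma 2 and (4) give the first claim. The display also gives $-c^\top f\le N\tau$. For $c=\mu$ this says $r(z)\le N\tau$, and the second claim follows from $\|z-\tilde z\|\le H\rho$. ∎

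## E Proof of Theorem 3

**Part (i).** Take one group of size $d$, with $A=0$ and $b=0$. Let $y=(0,C,\dots,C)$ and $\hat y=(\delta,0,\dots,0)$ with $\delta>0$. Then $R=C$ and $D=0$, while $\mathcal E=C\tilde z_1\to C/d$ as $\delta\downarrow0$.

**Part (ii).** We multiply odds around a cycle, a device also used by Weed (2018). Arrange $M$ locations cyclically. Location 1 is home to one individual, and each other location is home to $m$. Each capacity equals the number of residents. Every individual may stay or move to the next location.

This polytope is integral, and $\kappa=M$. All capacities are tight throughout $P$. Hence a soft decision lies in $P$ exactly when the same total mass $t$ leaves every location.

Give the lone individual's move reward $C$ and prediction $-\tau\log2$. Set all other rewards and predictions to zero. The unique predicted optimum moves nobody, so $R=C$.

For any $\lambda$, residents of a common location have the same odds of moving. The multipliers cancel in the product of these odds around the cycle, which therefore equals $\frac12$. Conversely, any positive odds with product $\frac12$ arise from some $\lambda\ge0$. So some multipliers give $\tilde z\in P$, and all of them lead to the unique $t\in(0,1)$ with
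$$\frac t{1-t}\Big(\frac t{m-t}\Big)^{M-1}=\frac12 .$$
For these multipliers $\rho=0$, and
$$\mathcal E=C(1-t)=2Ct\Big(\frac t{m-t}\Big)^{M-1}\le2C(m-1)^{1-M}.$$

It follows that $R/\mathcal E\ge\frac12(m-1)^{M-1}$. Since $N=2n$, we have $K\le2(4m+5)^{M-1}$, and $4m+5\le13(m-1)$. This proves the claim about $K$.

Next, $R/(Cn)\ge1/(Mm)$ while $\mathcal E/(Cn)\le2(m-1)^{-M}$. Letting $m\to\infty$ rules out every exponent above $1/M$ with a constant independent of $n$.

Finally, consider any rule that computes multipliers from the prediction. If it gives $\tilde z\in P$ at the prediction above, the preceding calculation applies. If it gives $\tilde z\notin P$, a separating hyperplane provides rewards with $\|y\|_\infty\le C$ and $y^\top\tilde z>V(y)$. For those rewards, $\mathcal L_\tau-\mathcal L^0<0\le R$.

**Part (iii).** Let the capacity be $\Delta$. There are $\Delta-1$ light items with weight $1$, reward $C$ and prediction $1$. There is one heavy item with weight $\Delta$, reward $0$ and prediction $\Delta-\frac12$.

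Under the true rewards, both the integer and the LP value equal $C(\Delta-1)$. The solver picks the heavy item, so $R=C(\Delta-1)$. The predicted LP optimum $x^\circ$ takes all light items and a fraction $1/\Delta$ of the heavy one, so $r(x^\circ)=0$. Choose
$$\lambda=1-\frac1{2\Delta}+\frac{\tau\log(\Delta-1)}\Delta.$$
The heavy item then has softmax mass exactly $1/\Delta$, and the mass of each light item tends to $1$ as $\tau\downarrow0$. Thus $\tilde z\to x^\circ$ and $\mathcal E\to0$. ∎
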